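# Three quadratic constraints in Hilbert space can defeat the complementary approximate KKT condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensions, every local minimizer of a smooth nonlinear program satisfies the complementary approximate KKT (CAKKT) condition of Andreani, Martínez, and Svaiter. It is shown that this can fail in Hilbert space with a linear objective and three quadratic equality constraints. The example is minimal, since CAKKT remains necessary for two quadratic equalities. The obstruction is complementarity itself, since the weaker approximate KKT (AKKT) condition is necessary for any finite number of quadratic equalities. AKKT can fail with one quartic equality, or with three equalities of degree at most three, whereas CAKKT is necessary for one cubic equality. A consequence for discretized problems is derived.

**Key words.** nonlinear programming, sequential optimality conditions, approximate KKT conditions, Hilbert spaces, quadratic constraints

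**AMS subject classifications.** 90C30, 90C48, 49K27

## 1. Introduction

A stopping test for an optimization method should accept some points near each solution. For tests based on the KKT conditions in $\mathbb R^n$, this holds without constraint qualifications, because every local minimizer satisfies the AKKT condition [1]. Andreani, Martínez, and Svaiter [2] observed that AKKT can accept too much. In their problem

$$\text{Minimize } (x_2-2)^2/2\ \text{ subject to }\ x_1=0,\quad x_1x_2=0,$$

it holds at the nonoptimal point $(0,1)$. Their CAKKT condition excludes this point by requiring that each product $\lambda_ih_i(x)$ of a multiplier and a constraint value be small, even for equalities. They proved that the extra requirement excludes no local minimizer [2, Theorem 3.3].

Many large problems are discretizations of problems in function spaces, so it is natural to ask how far this theorem extends. The extensions of AKKT in [3, 4] assume weak continuity properties, which already fail for the constraint $\|x\|^2=1$. We consider the setting closest to that of [2]: a Hilbert space and finitely many scalar polynomial constraints, with no weak continuity assumption.

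Our main example has a linear objective, three quadratic equality constraints, and exactly one feasible point. This point satisfies AKKT. However, the CAKKT residual is bounded away from zero on a ball around it, whatever the multipliers. Thus the requirement that removes a false solution in $\mathbb R^2$ can remove the true solution in Hilbert space.

We also prove that neither the degree nor the number of constraints can be reduced. The table shows which conditions hold at every local minimizer, for all Hilbert spaces, all $C^1$ objectives, and all systems of $m$ polynomial equalities of degree at most $d$. CAKKT implies AKKT.

| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| $d=1$ | both | both | both |
| $d=2$ | both | both | AKKT, but not CAKKT |
| $d=3$ | both | not decided here | neither |
| $d\ge4$ | neither | neither | neither |

The first row is classical. All the negative entries come from one explicit quartic polynomial.

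Section 2 contains definitions and earlier results. The examples are constructed in section 3, and the positive entries are proved in section 4. Section 5 treats a discretization of the main example, and section 6 contains conclusions.

**Notation.**

- $X$ is a real Hilbert space, and gradients are identified with elements of $X$.
- $|\cdot|$ is the Euclidean norm in finite dimensions.
- A polynomial is a finite sum of continuous multilinear forms evaluated on the diagonal. "Quadratic" means of degree at most two.
- $C$ denotes a positive absolute constant that may change from line to line.

## 2. Preliminaries

We consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h_i(x)=0,\quad i=1,\dots,m,\tag{1}$$

where $f,h_i:X\to\mathbb R$ are continuously Fréchet differentiable. A feasible point $x^*$ satisfies AKKT if there are $x^k\to x^*$ and $\lambda^k\in\mathbb R^m$ such that

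$$\Big\|\nabla f(x^k)+\sum_{i=1}^m\lambda_i^k\nabla h_i(x^k)\Big\|\to0.\tag{2}$$

It satisfies CAKKT if the sequences can be chosen so that, in addition,

$$\sum_{i=1}^m|\lambda_i^kh_i(x^k)|\to0.\tag{3}$$

Both conditions depend on $f$ only through $\nabla f(x^*)$. Both hold at KKT points, hence at local minimizers when the constraints are affine or have independent gradients.

Kanzow, Steck, and Wachsmuth [4, Theorem 5.3] proved that an AKKT condition is necessary in reflexive spaces when the objective and the infeasibility are weakly lower semicontinuous. Börgens, Kanzow, Mehlitz, and Wachsmuth [3, Proposition 3.3] weakened the assumption on the constraints. For (1), their assumption reads

$$x^k\rightharpoonup x\ \text{ and }\ h(x^k)\to0\quad\Longrightarrow\quad h(x)=0.\tag{4}$$

Kruger and Mehlitz [5] work with a more general semicontinuity hypothesis.

On the negative side, [3, Example 3.6] shows that reflexivity is needed, using infinitely many linear equations in $\ell^1$. Vanderwerff and Zhu [7] showed that norm versions of fuzzy sum and multiplier rules fail in infinite dimensions for data that are merely lower semicontinuous. We know of no earlier counterexample with finitely many polynomial constraints in Hilbert space, nor of an earlier minimizer that satisfies AKKT but not CAKKT.

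One ingredient of our construction is due to Shkarin [6], who used a multiplication operator without eigenvalues to build a quartic polynomial violating Rolle's theorem. Such an operator still has approximate eigenvectors. To rule out (2), we must also control the approximate critical points that they produce.

Two elementary facts will be used. First, if $A$ is bounded and self-adjoint, and $\Pi$ is the orthogonal projection on its kernel, then

$$\inf_w\|g+Aw\|=\|\Pi g\|\quad\text{for all }g.\tag{5}$$

Second, the zeros of an indefinite continuous quadratic form $Q$ span the space. Indeed, if $Q(w)<0<Q(x)$, the line $x+\mathbb Rw$ contains two distinct zeros. So their span contains the nonempty open set $\{Q>0\}$.

## 3. CAKKT is not a necessary condition in Hilbert space

Let $Y=L^2((0,1),d\theta/\theta;\mathbb R^2)$. For $y=(y_1,y_2)\in Y$, define

$$M_j(y)=\int_0^1\theta^j|y(\theta)|^2\,\frac{d\theta}{\theta},\qquad L_i(y)=\int_0^1y_i(\theta)\,d\theta.$$

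Then $M_0(y)=\|y\|^2$ and $|L_i(y)|\le\|y\|/\sqrt2$. On $\mathbb R\times Y$, define

$$Q_1=M_0+L_1-t^2,\qquad Q_2=tL_2-M_1,\qquad P=Q_1^2+Q_2^2+M_4.\tag{6}$$

The quartic polynomial $P$ vanishes only at the origin: $M_4=0$ gives $y=0$, and then $Q_1=0$ gives $t=0$. Its derivatives are

$$\tfrac12\partial_tP=Q_2L_2-2tQ_1,\qquad \tfrac12\nabla_yP=(2Q_1-2Q_2\theta+\theta^4)\,y+\theta\,(Q_1,\,tQ_2).\tag{7}$$

The idea is as follows. For fixed $t\ne0$, one makes $P$ small by keeping $\|y\|$ near $|t|$ and moving the mass of $y$ toward $\theta=0$. This descent could stall at narrow spikes, which are approximate eigenfunctions of the multiplication operator in (7). But at a spike $tL_2$ is negligible compared with $M_1$. Hence $Q_2$ is not small, and the last term in (7) keeps the gradient from being small.

To make this precise we rescale. Fix $(t,y)$ with $0<\rho:=\max\{|t|,\|y\|\}\le1/4$. Let $I=(0,1/\rho)$ and

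$$\tau=\frac t\rho,\qquad \eta(s)=\frac{y(\rho s)}{\rho},\qquad \mu_j=\int_Is^j|\eta|^2\frac{ds}s,\qquad(\ell_1,\ell_2)=\int_I\eta\,ds.$$

Define

$$q=\mu_0+\ell_1-\tau^2,\qquad a=q/\rho^2,\qquad b=\tau\ell_2-\mu_1,\tag{8}$$

$$p(s)=2a-2bs+s^4,\qquad r(s)=p(s)\eta(s)+s\,(a,\tau b),$$

and let $R$ be the norm of $r$ in $L^2(I,ds/s)$. Since $Q_1=\rho^4a$ and $Q_2=\rho^3b$, (7) becomes

$$\partial_tP=2\rho^5(b\ell_2-2\tau a),\qquad\|\nabla_yP\|=2\rho^5R.\tag{9}$$

Note that $\max\{\mu_0,\tau^2\}=1$ and $aq\ge q^2$. Moreover, $|Q_1|\le1/4$ and $|Q_2|\le1/8$, so

$$p(1/\rho)=\rho^{-4}(1+2Q_1-2Q_2)>0.\tag{10}$$

Taking the inner product of $r$ with $\eta$, and eliminating $\ell_1$ and $\tau\ell_2$ by (8), we obtain

$$\big|a(\mu_0+\tau^2)+aq+b^2-b\mu_1+\mu_4\big|\le R.\tag{11}$$

For every $\xi>0$, the Cauchy–Schwarz inequality gives

$$\int_{s<\xi}|\eta|\,ds\le\frac{\xi}{\sqrt2},\qquad\int_{s>\xi}|\eta|\,ds\le\frac{\sqrt{\mu_4}}{\sqrt2\,\xi}.\tag{12}$$

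Put $\sigma=\mu_4^{1/4}$. By (12) with $\xi=\sigma$ and Hölder's inequality (the case $\sigma=0$ being trivial),

$$|\ell_1|,|\ell_2|\le\sqrt2\,\sigma,\qquad\mu_1\le\sigma.\tag{13}$$

**Lemma 3.1.** *With the notation above,*

$$|a|\tau^2+aq+b^2+\mu_4\le CR.\tag{14}$$

*Proof.* Assume first that $p\ge0$ on $I$. Then $a\ge0$, and the expression inside the absolute value in (11) equals

$$a\tau^2+aq+b^2+\frac{\mu_4}2+\frac12\int_Ip|\eta|^2\frac{ds}s.$$

All these terms are nonnegative, so (14) follows.

Assume now that $p$ takes a negative value in $I$. By (10) and convexity, $p$ has a zero $s_0\in I$ with $p'(s_0)>0$. Put

$$S=|b|s_0+s_0^4.$$

From $p(s_0)=0$ and $p'(s_0)>0$ we get $|a|\le S$ and $b\le2s_0^3$. By (13) and Young's inequality,

$$b\mu_1\le2s_0^3\sigma\le\tfrac12\mu_4+\tfrac32s_0^4.$$

Thus (11) yields

$$aq+b^2+\tfrac12\mu_4\le R+4S.\tag{15}$$

It therefore suffices to prove that $S\le CR$.

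If this is false, there is a sequence of points of the present type along which $R/S\to0$. We omit the sequence index. Fix $\delta\in(0,1/2]$. On $[(1-\delta)s_0,s_0]$ we have $|p|\le4\delta S$. Restricting the definition of $r$ to this interval gives

$$|(a,\tau b)|\,s_0\sqrt{\delta/2}\le R+4\delta S.$$

Since $\delta$ is arbitrary,

$$|a|s_0=o(S),\qquad|\tau b|s_0=o(S).\tag{16}$$

After passing to a subsequence, one of the following cases occurs.

*Case 1: $s_0$ is bounded away from zero.* By (16), $a=o(S)$, and so $s_0^4-2bs_0=-2a=o(S)$. It follows that

$$bs_0/S\to1/3,\qquad s_0^4/S\to2/3.$$

Hence $\tau\to0$ by (16), and $\sigma=O(s_0)$ by (15). By (8) and (13), $b\le\tau\ell_2=o(s_0)$. This contradicts $b/s_0=(1/2+o(1))s_0^2$.

*Case 2: $s_0\to0$.* By (15), $b^2=O(|b|s_0+s_0^4)$. So $b\to0$ and $S\to0$. Then (15) and (13) give $q\to0$, $\mu_4\to0$, and $\ell_1\to0$. Thus $\mu_0-\tau^2\to0$, which forces $\mu_0\to1$ and $\tau^2\to1$. Now (16), the equation $p(s_0)=0$, and (15) imply

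$$b=o(s_0^3),\qquad S/s_0^4\to1,\qquad2a/s_0^4\to-1,\qquad\mu_4=O(s_0^4).\tag{17}$$

Let $\zeta(\xi)=\eta(s_0\xi)$. Divide $r(s_0\xi)$ by $s_0^4$ and use (16) and (17). For every fixed $T>1$ we obtain

$$(\xi^4-1)\zeta\to0\quad\text{in }L^2((0,T),d\xi/\xi).\tag{18}$$

Since $\zeta$ has norm at most one, the integral of $|\zeta|$ over $(1-\delta,1+\delta)$ is $O(\sqrt\delta)$. Together with (18), this shows that $\int_0^T|\zeta|\,d\xi\to0$. By (12) and (17), the integral over $\xi>T$ is $O(1/T)$, uniformly along the sequence. Therefore $\ell_2/s_0\to0$.

By (18), the norm of $\zeta$ on $(0,1/2)$ also tends to zero. Since $\mu_0\to1$, we get $\liminf\mu_1/s_0\ge1/2$. Hence, by (8), $\limsup b/s_0\le-1/2$. This contradicts (17). ∎

**Lemma 3.2.** *There exists $\kappa>0$ such that $|\partial_tP|\le\kappa\|\nabla_yP\|$ whenever $\max\{|t|,\|y\|\}\le1/4$.*

*Proof.* The claim is trivial at the origin. Elsewhere, by (9), it suffices to show that $|a|+|b\ell_2|\le CR$.

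If $|\tau|\ge1/2$, then (14) gives $|a|\le CR$. So $|b|\mu_1\le CR$ by (11) and (14). By (8), $|b\ell_2|\le2(b^2+|b|\mu_1)\le CR$.

If $|\tau|<1/2$, then $\mu_0=1$ and $q-\ell_1\ge3/4$. By (13) and (14), $q^2\le CR$ and $\ell_1^4\le CR$. Hence $1\le CR$. Consequently,

$$|b|(\mu_1+|\ell_2|)\le3|b|\sigma\le2(b^2+1+\mu_4)\le CR,$$

and (11) gives $|a|\le CR$. ∎

**Theorem 3.3.** *Consider the problem*

$$\text{Minimize } t\ \text{ subject to }\ P(t,y)=0.$$

*Its only feasible point, the origin, does not satisfy AKKT. More precisely,*

$$\|(1,0)+\lambda\nabla P(t,y)\|\ge\frac1{1+\kappa}\quad\text{for all }\lambda\in\mathbb R,\ \|(t,y)\|\le\tfrac14.\tag{19}$$

*Proof.* By Lemma 3.2, $1\le|1+\lambda\partial_tP|+\kappa\|\lambda\nabla_yP\|$. ∎

We now lower the degree by introducing variables for $Q_1$ and $Q_2$. On $X=\mathbb R\times Y\times\mathbb R^2$, with $x=(t,y,z_1,z_2)$, consider

$$\begin{aligned}\text{Minimize } t\ \text{ subject to }\quad&h_1:=z_1-Q_1=0,\qquad h_2:=z_2-Q_2=0,\\&h_3:=z_1^2+z_2^2+M_4+h_1+h_2=0.\end{aligned}\tag{20}$$

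The term $h_1+h_2$ in $h_3$ does not change the feasible set. Its purpose is to tie the three multipliers together.

**Theorem 3.4.** *The constraints of (20) are quadratic, and the origin is the only feasible point. There exists $\varepsilon_0>0$ such that*

$$\Big\|\nabla f(x)+\sum_{i=1}^3\lambda_i\nabla h_i(x)\Big\|+\sum_{i=1}^3|\lambda_ih_i(x)|\ge\varepsilon_0\tag{21}$$

*for all $\lambda\in\mathbb R^3$ and $\|x\|\le1/4$. In particular, the global minimizer does not satisfy CAKKT.*

*Proof.* Where $h_1=h_2=0$ we have $h_3=P$, which identifies the feasible set.

Let $e$ be the gradient in (21), $e_0$ its $(t,y)$-component, and $e_i$ its $z_i$-component. Writing $w_1=w_2=1$, we have

$$e_i=\lambda_i+\lambda_3(w_i+2z_i),\qquad e_0=(1,0)+\lambda_3\nabla M_4-\sum_{i=1}^2(\lambda_i+\lambda_3w_i)\nabla Q_i.\tag{22}$$

Substituting the first formula into the second and using $z_i=Q_i+h_i$, we get

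$$e_0=(1,0)+\lambda_3\nabla P+\sum_{i=1}^2(2\lambda_3h_i-e_i)\nabla Q_i.$$

The gradients $\nabla Q_i$ are bounded on the ball. So (19) implies

$$1\le C\big(\|e\|+|\lambda_3h_1|+|\lambda_3h_2|\big).\tag{23}$$

By (22), $(1+2z_i)\lambda_3h_i=e_ih_i-\lambda_ih_i$ for $i=1,2$. On the ball, $1+2z_i\ge1/2$ and $h_i$ is bounded. Thus $|\lambda_3h_i|\le C(\|e\|+|\lambda_ih_i|)$, and (21) follows from (23). ∎

**Theorem 3.5.** *In (20), add two real variables $w_1,w_2$ and replace $h_3$ by the cubic polynomial*

$$z_1^2+z_2^2+M_4+w_1h_1+w_2h_2.$$

*Then the origin is a global minimizer that does not satisfy AKKT.*

*Proof.* All feasible points have $t=0$. Formulas (22) and (23) remain valid with variable $w_i$. Now $\lambda_3h_i$ is the $w_i$-component of $e$, so (23) gives $1\le C\|e\|$ near the origin. ∎

Adding identically zero constraints yields the remaining negative entries of the table.

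## 4. Sharpness of the examples

In this section $X$ is an arbitrary real Hilbert space and $f$ is $C^1$. In the proofs we translate the local minimizer to the origin and write $c=\nabla f(0)$.

We first show that the failure in Theorem 3.4 is due to the absolute values in (3).

**Theorem 4.1.** *Let $x^*$ be a local minimizer of (1), where $h_1,\dots,h_m$ are quadratic. Then $x^*$ satisfies AKKT, with sequences such that $\sum_i\lambda_i^kh_i(x^k)\to0$.*

*Proof.* We use induction on $m$. If $m=0$, or if the gradients $\nabla h_i(0)$ are independent, KKT holds.

Otherwise, observe that the statement is invariant under invertible linear recombinations of the constraints. So we may assume that $h_m(x)=\frac12\langle Ax,x\rangle$ with $A$ self-adjoint. Let $\Pi$ be the projection on $K=\ker A$. Since $h_m$ vanishes on $K$, the origin is a local minimizer of $f$ on $K$ subject to the first $m-1$ constraints.

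Fix $\varepsilon>0$. By induction, there are $x\in K$ and $\lambda_1,\dots,\lambda_{m-1}$ such that

$$\|x\|<\varepsilon,\qquad\Big|\sum_{i<m}\lambda_ih_i(x)\Big|<\varepsilon,\qquad\|\Pi g\|<\varepsilon,$$

where $g=\nabla f(x)+\sum_{i<m}\lambda_i\nabla h_i(x)$. By (5), there is $w$ with $\|g+Aw\|<\varepsilon$.

Take $x'=x+w/\lambda_m$ and let $\lambda_m\to\infty$. Then $x'\to x$, $\lambda_m\nabla h_m(x')=Aw$, and $\lambda_mh_m(x')\to0$. For large $\lambda_m$, the point $x'$, the Lagrangian gradient at $x'$, and $\sum_{i\le m}\lambda_ih_i(x')$ all have norm less than $\varepsilon$. ∎

*Remark.* Replace $h_3$ in (20) by $h_3-h_1-h_2$, a quadratic form whose kernel is the $t$-axis. Apply the last step of the proof to $x=(t,0,0,0)$, $\lambda_1=-1/(2t)$, $\lambda_2=0$. Since $\lambda_1h_1(x)=-t/2$, the origin now satisfies CAKKT. So in Hilbert space a linear recombination of the constraints can decide whether a minimizer is a CAKKT point.

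The next lemma serves for one cubic constraint and for two quadratic ones.

**Lemma 4.2.** *Let $\varphi$ be $C^\infty$ near $0$, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Let $N=\ker\nabla^2\varphi(0)$, and let $G$ be the cubic Taylor term of $\varphi$. Assume that $0$ is a local minimizer of $f$ subject to $\varphi=0$. If $c\perp N$, or if $G$ does not vanish identically on $N$, then CAKKT holds at $0$.*

*Proof.* Let $\Pi$ be the projection on $N$. We first find $v\in N$ and $\gamma\ne0$ such that

$$\Pi(c+\gamma\nabla G(v))=0.\tag{24}$$

If $c\perp N$, take $v=0$ and $\gamma=1$.

Otherwise, let $\pi(v)=\langle c,v\rangle$ for $v\in N$. The form $G$ cannot have opposite signs at two points $v_1,v_2$ of $\{\pi<0\}$. If it did, then for small $s>0$ the segment $[sv_1,sv_2]$ would contain a zero of $\varphi$ with $f<f(0)$. Since $G$ is odd and continuous, it vanishes on $\{\pi=0\}$. Hence $G=\pi Q$ on $N$ for a quadratic form $Q$.

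If $Q(v)\ne0$ for some $v$ with $\pi(v)=0$, then $\Pi\nabla G(v)=Q(v)\Pi c$, and (24) follows. If not, then $G=\pi^2\ell$ with $\ell$ linear and of one sign on $\{\pi<0\}$. So $G$ is a nonzero multiple of $\pi^3$ on $N$, and any $v$ with $\pi(v)\ne0$ gives (24).

Put $A=\nabla^2\varphi(0)$ and fix $\varepsilon>0$. By (5) and (24), choose $w$ with $\|c+\gamma\nabla G(v)+\gamma Aw\|<\varepsilon$. For $x=sv+s^2w$ and $\lambda=\gamma/s^2$, we have

$$\lambda\nabla\varphi(x)=\gamma(Aw+\nabla G(v))+O(s),\qquad\lambda\varphi(x)=O(s).$$

Taking $s$ small completes the proof. ∎

**Theorem 4.3.** *If $m=1$ and $h_1$ is a polynomial of degree at most three, every local minimizer of (1) satisfies CAKKT.*

*Proof.* If $\nabla h_1(0)\ne0$, KKT holds. Otherwise apply Lemma 4.2 to $\varphi=h_1$. One of its alternatives holds: if $G$ vanishes on $N$, then all of $N$ is feasible, and so $c\perp N$. ∎

We now prove that three constraints are needed in Theorem 3.4. When (4) holds we use the penalty argument of [2, 3]. In the remaining case, approximate eigenvectors allow us to satisfy one constraint exactly.

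**Theorem 4.4.** *If $m=2$ and $h_1,h_2$ are quadratic, every local minimizer of (1) satisfies CAKKT.*

*Proof.* If the constraint gradients at $0$ are independent, KKT holds. If both vanish, the constraints are homogeneous. Then replacing $(x,\lambda)$ by $(\delta x,\lambda/\delta)$ preserves $\sum_i\lambda_i\nabla h_i(x)$ and multiplies each $\lambda_ih_i(x)$ by $\delta$. So Theorem 4.1 gives CAKKT.

In the remaining case we may write, after reordering,

$$h_1(x)=\langle b,x\rangle+\tfrac12\langle Bx,x\rangle,\qquad\psi(x):=h_2(x)-\alpha h_1(x)=\tfrac12\langle Ax,x\rangle,$$

with $b\ne0$, $\alpha\in\mathbb R$, and $A,B$ self-adjoint. A CAKKT sequence for the constraints $(h_1,\psi)$ *along which $h_1=0$* gives one for $(h_1,h_2)$, with multipliers $(\lambda_1-\alpha\lambda_2,\lambda_2)$. Let $\Pi$ be the projection on $K=\ker A$.

*Step 1: elimination of $h_1$.* Near $0$, the set $\{h_1=0\}$ is parametrized by $\chi(u)=u+\zeta(u)b$, where $u\in b^\perp$ and

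$$\zeta(u)=-\frac{\langle Bu,u\rangle}{2\|b\|^2}+O(\|u\|^3).$$

The Hessian of $\varphi=\psi\circ\chi$ at $0$ has kernel $N=\{u\in b^\perp:Au\in\mathbb Rb\}$. The cubic term of $\varphi$ is a nonzero multiple of $\langle Bu,u\rangle\langle Ab,u\rangle$.

A CAKKT sequence for minimizing $f\circ\chi$ subject to $\varphi=0$ gives one of the required kind. Indeed, at $x=\chi(u)$, choose $\lambda_1$ so that $\nabla f+\lambda_1\nabla h_1+\lambda_2\nabla\psi$ is orthogonal to $b$. This vector then equals $\nabla(f\circ\chi+\lambda_2\varphi)(u)$.

By Lemma 4.2, we may therefore assume that $c\not\perp N$ and that one of the polynomials $\langle Bu,u\rangle$, $\langle Ab,u\rangle$ vanishes identically on $N$. It cannot be the first, since then $N$ would be feasible and $c\perp N$. So it is the second, and $N\subset K$. Hence there is $v_0\in K\cap b^\perp$ with $\langle c,v_0\rangle<0$.

*Step 2: signs of $A$ and $B$.* Suppose that $\psi(w)=0$ and $\langle b,w\rangle\ne0$. The implicit function theorem gives feasible points $sv_0+\beta(s)w$ with $\beta(s)=O(s^2)$, contradicting minimality. Thus all zeros of $\psi$ lie in $b^\perp$. It follows that $\Pi b=0$ and, by section 2, that $\psi$ is semidefinite. Changing its sign if necessary, assume $A\ge0$.

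The feasible set is then $Z=\{v\in K:\langle Bv,v\rangle=0\}$. It is a union of subspaces, so $c\perp Z$. Since $c\not\perp K$, the set $Z$ does not span $K$. Hence $B_K:=\Pi B|_K$ is semidefinite. Changing the sign of $h_1$ if necessary, assume $B_K\ge0$. Then $Z=\ker B_K$, and

$$0\ne\Pi c\in\overline{\operatorname{range}B_K}.\tag{25}$$

*Step 3: assume that for every $\omega>0$ there is $\tau>0$ with $B+\omega I+\tau A\ge0$.* We check (4). Let $x^k\rightharpoonup x$ and $h(x^k)\to0$. Then $A^{1/2}x^k\to0$, so $x\in K$. For $d^k=x^k-x$ we have $\langle Ad^k,d^k\rangle\to0$, and the assumption gives $\liminf\langle Bd^k,d^k\rangle\ge0$. Expanding $h_1$ at $x$ yields $h_1(x)\le0$. Since $h_1\ge0$ on $K$, we obtain $x\in Z$.

Apply Ekeland's variational principle to

$$F_k(x)=\langle c,x\rangle+\|x\|^2+k|h(x)|^2.$$

It gives $x^k$ with $F_k(x^k)\le0$ and $\|\nabla F_k(x^k)\|\le1/k$. The sequence is bounded and $h(x^k)\to0$. Its weak cluster points lie in $Z$, so $\langle c,x^k\rangle\to0$. Hence $x^k\to0$ and $k|h(x^k)|^2\to0$. CAKKT holds with $\lambda^k=2kh(x^k)$.

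*Step 4: assume that the hypothesis of Step 3 fails.* Then, for every sufficiently small $\omega>0$, none of the operators $D_\tau=B+\omega I+\tau A$, $\tau>0$, is nonnegative. We claim that $D_\tau$ is noninvertible for arbitrarily large $\tau$.

Suppose that $D_\tau$ is invertible for all $\tau\ge\tau_0>0$, and put $D=D_{\tau_0}$. Then $I+sD^{-1}A$, and therefore $I+sA^{1/2}D^{-1}A^{1/2}$, is invertible for all $s>0$. So $A^{1/2}D^{-1}A^{1/2}\ge0$, which means that $\langle D^{-1}g,g\rangle\ge0$ for $g\in K^\perp$. Given $x\in X$, the invertibility of $B_K+\omega I$ provides $v\in K$ with $g=D(x-v)\in K^\perp$. Then

$$\langle Dx,x\rangle=\langle Dv,v\rangle+\langle D^{-1}g,g\rangle\ge0.$$

Thus $D\ge0$, a contradiction.

By the claim and self-adjointness, there are $\tau_j\to\infty$ and unit vectors $e_j$ such that

$$(B+\tau_jA)e_j=-\omega e_j+o(1).\tag{26}$$

In particular $Ae_j\to0$. Every weak cluster point $e$ of $\{e_j\}$ lies in $K$ and satisfies $(B_K+\omega I)e=0$. So $e_j\rightharpoonup0$. Along a subsequence,

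$$\langle Be_j,e_j\rangle\to-\nu,\qquad\tau_j\langle Ae_j,e_j\rangle\to\nu-\omega,\qquad\text{where }\nu\ge\omega.\tag{27}$$

Now fix $0<\varepsilon<\|\Pi c\|$ and make the following choices, in order.

- By (25), choose $v\in K$ with $\|\Pi(c+Bv)\|<\varepsilon$. Then $\gamma:=\langle Bv,v\rangle>0$.
- Choose a small $\omega$ with $\sqrt{\gamma\omega}<\varepsilon$, and corresponding $\tau_j,e_j,\nu$.
- Choose $\delta>0$ with $\delta(\|v\|+\sqrt{\gamma/\omega}+\gamma)<\varepsilon$.
- By (5) and $\Pi b=0$, choose $w$ with $\|c+Bv+b/\delta+Aw\|<\varepsilon$.

The quadratic polynomials $\beta\mapsto h_1(\delta(v+\beta e_j+w/\tau_j))$ converge coefficientwise to $\delta^2(\gamma-\nu\beta^2)/2$. So for large $j$ they have roots $\beta_j\to\sqrt{\gamma/\nu}$. Put

$$x_j=\delta(v+\beta_je_j+w/\tau_j),\qquad\lambda_1=1/\delta,\qquad\lambda_2=\tau_j/\delta.$$

Then $h_1(x_j)=0$ and $\limsup\|x_j\|<\varepsilon$. By (26),

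$$c+\lambda_1\nabla h_1(x_j)+\lambda_2\nabla\psi(x_j)=(c+Bv+b/\delta+Aw)-\beta_j\omega e_j+o(1),$$

whose norm is eventually less than $2\varepsilon$. By (27),

$$\lambda_2\psi(x_j)\to\frac{\delta\gamma(\nu-\omega)}{2\nu}\in[0,\varepsilon).$$

Since $\varepsilon$ is arbitrarily small, CAKKT holds. ∎

## 5. A consequence for discretized problems

Every finite-dimensional restriction of (20) satisfies CAKKT at its solution, by [2, Theorem 3.3]. The failure in the limit appears in the size of the multipliers.

Let $Y_n\subset Y$ consist of the functions $\theta\,g(\theta)$, where $g$ is $\mathbb R^2$-valued and constant on each interval $((j-1)/n,j/n)$. Let $X_n=\mathbb R\times Y_n\times\mathbb R^2$, with the norm of $X$, and let $\Pi_n$ be the projection on $X_n$. Restricting (20) to $X_n$ gives a problem in $2n+3$ variables whose Lagrangian gradient has norm

$$E_n(x,\lambda)=\Big\|\Pi_n\Big(\nabla f(x)+\sum_{i=1}^3\lambda_i\nabla h_i(x)\Big)\Big\|.$$

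**Theorem 5.1.** *For these discretizations of (20), the following hold.*

(a) *For every $\varepsilon>0$ there is $\lambda\in\mathbb R^3$, independent of $n$, such that for all large $n$ some $x\in X_n$ satisfies $\|x\|\le\varepsilon$ and $E_n(x,\lambda)\le\varepsilon$.*

(b) *If $x\in X_n$, $\|x\|\le1/4$, and $E_n(x,\lambda)+\sum_i|\lambda_ih_i(x)|\le\varepsilon_0/2$, then $|\lambda|\ge n/C$.*

*Proof.* Functions $\theta g(\theta)$ with $g$ continuous on $[0,1]$ are dense in $Y$, so $\Pi_nx\to x$ for all $x\in X$. For (a), take a pair $(x,\lambda)$ from Theorem 4.1 with tolerance $\varepsilon/2$ and replace $x$ by $\Pi_nx$.

For (b), the $y$-components of the gradients $\nabla h_i(x)$ are combinations, with bounded coefficients, of $y$, $(\theta,0)$, $(0,\theta)$, $\theta y$, and $\theta^4y$. The first three belong to $Y_n$. Approximating the factors $\theta$ and $\theta^4$ by step functions shows that the last two are within $4\|y\|/n$ of $Y_n$. So the full Lagrangian gradient has norm at most $E_n(x,\lambda)+C|\lambda|/n$. The conclusion follows from (21). ∎

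Statement (b) concerns all pairs near the solution that pass the test. It therefore applies to every method, including the augmented Lagrangian algorithm analyzed in [2].

## 6. Conclusions

In $\mathbb R^n$, complementarity for equality constraints can be added to the approximate KKT test without losing any minimizer. In Hilbert space this remains true for two quadratic equalities and becomes false for three. For finitely many quadratic equalities, the signed sum $\sum_i\lambda_ih_i(x)$ can still be required to tend to zero. When (4) is unavailable, this aggregated requirement is justified for such problems, while the componentwise one may force the multipliers to grow under mesh refinement.

Our positive results concern equality constraints only. Among systems of polynomial equalities, one case is left undecided: we do not know whether AKKT or CAKKT is necessary for two cubic constraints.
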